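# The Approximability of Matchings in Partitioned Hypergraphs with Large Parts

Claude

*Autonomous unpublished manuscript*

We study maximum weight matchings in partitioned hypergraphs with parts of size at most $d$. For every fixed $\varepsilon>0$ and all sufficiently large $d$, we give a deterministic polynomial time algorithm with approximation ratio $(\frac12+\varepsilon)\sqrt d$. We show that the ratio $(\frac12-\varepsilon)\sqrt d$ is impossible for every sufficiently large fixed $d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without any complexity assumption, we prove that the configuration LP has integrality gap $(\frac12+o(1))\sqrt d$ as $d\to\infty$.

## 1 Introduction

In a partitioned hypergraph the vertices on each of two sides are grouped into parts, and every hyperedge takes equally many vertices from one part on either side. Borndörfer and Heismann [3] introduced these hypergraphs for vehicle rotation planning. Beckenbach and Borndörfer [2] round the standard LP-relaxation to a $2\sqrt d$-approximate matching when all parts have size at most $d$. We know of no better published ratio in terms of $d$. Their lower bound on the exponent comes from placing an arbitrary hypergraph on a single pair of parts. For fixed $d$ such an instance has bounded size. It is therefore no obstacle to an algorithm that can list all matchings at one part, as the configuration LP of [3] does.

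We ask how much such algorithms can gain. As $d\to\infty$, the answer is a factor of four: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in polynomial time for fixed $d$ is $(\frac12+o(1))\sqrt d$. Our main contribution is a rounding procedure for the configuration LP that attains this ratio for arbitrary weights and hyperedge sizes (Theorem 2). With an arbitrarily small loss in the leading constant, it gives a polynomial time algorithm even when $d$ is part of the input (Theorem 3). The lower bounds (Theorems 6 and 7) adapt a recent reduction of Hajiaghayi and Mittal [5] for $k$-dimensional matching.

## 2 Definitions

This section fixes the notation for the hypergraphs, their relaxations, and the constraint satisfaction problems used in the lower bounds. We write $[n]=\{1,\dots,n\}$.

**Definition.** A *partitioned hypergraph* $H=(V\cup W,E)$ has disjoint sides $V$ and $W$ of equal size, each divided into *parts*. Every hyperedge $e$ is contained in $P\cup Q$ for some parts $P\subseteq V$ and $Q\subseteq W$, and satisfies $|e\cap P|=|e\cap Q|\ge1$. We say that $H$ has *part size at most $d$* if no part has more than $d$ vertices. It is *uniform* if all hyperedges have the same size.

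For a vertex $v$ and a part $P$, let $\delta(v)$ and $\delta(P)$ be the sets of hyperedges that contain $v$ and that meet $P$, respectively. A *matching* is a set of pairwise disjoint hyperedges, and $\nu(H)$ is the largest size of a matching. All weights $w_e$ are nonnegative. The standard relaxation of the maximum weight matching problem is

$$\max\{w^\top x:\ x\ge0,\ x(\delta(v))\le1\ \ \forall v\in V\cup W\}.\tag{1}$$

**Definition.** A *configuration* at a part $P$ is a matching of $H$, possibly empty, that is contained in $\delta(P)$. Let $\mathscr C_P$ be the set of configurations at $P$. The *configuration LP* is

$$\begin{aligned}
\max\ & w^\top x\\
\text{subject to }\ &\sum_{C\in\mathscr C_P}y_{P,C}=1&&\text{for all parts }P,\\
&\sum_{C\in\mathscr C_P:\,e\in C}y_{P,C}=x_e&&\text{for all parts }P\text{ and }e\in\delta(P),\\
&y\ge0.
\end{aligned}\tag{2}$$

Thus every part has a probability distribution on its configurations with marginals $x$. If $(x,y)$ is feasible for (2), then $x$ is feasible for (1). The *integrality gap* of a relaxation on an instance is its optimal value divided by the maximum weight of a matching. For a class of instances we take the supremum.

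**Definition.** A *bipartite 2-CSP* $\Psi$ consists of left and right variables, a finite set of labels, and a list of constraints. A constraint names one left and one right variable and a set of allowed pairs of labels. The *value* $\operatorname{val}(\Psi)$ is the largest fraction of constraints satisfied by a labeling of the variables.

## 3 Integrality Gap

Borndörfer and Heismann [3] consider the perfect matching version of (2) and show that it implies all clique inequalities. We round (2) by choosing a small fraction of the parts as *centers*. Each center draws a configuration and offers its hyperedges to the remaining parts, the *leaves*. Each leaf then selects a matching from what it is offered. A hyperedge has two chances to be selected, since either of its parts can be the center.

As in [2], we distinguish hyperedges by whether they have more than about $\sqrt d$ vertices in a part. Solving the problem separately for the two kinds would add their approximation ratios, so a leaf has to serve both kinds together. It does this with two known tools. One is an acceptance rule from online contention resolution, see Alaei [1] and Ezra, Feldman, Gravin, and Tang [4]. The other is the weighted Caro–Wei bound, see Sakai, Togasaki, and Yamazaki [10].

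**Lemma 1.** *Let $H$ be a partitioned hypergraph with part size at most $d$, and let $D\ge\sqrt d$ and $s>0$. Suppose that $(x,y)$ is feasible for (2) and that $x(\delta(v))\le s^2/D$ for every vertex $v$. Then $H$ has a matching $M$ with*

$$w(M)\ge\frac{2s}{(s+1)^3}\,w^\top x .$$

*For rational data, $M$ can be found deterministically in time polynomial in the encoding length of $H$, $w$, $s$, $D$, and the list of nonzero entries of $y$.*

*Proof.* Put $p=1/(s+1)$. Independently, every part $Q$ becomes a center with probability $p$ and a leaf otherwise. A center draws a configuration $C_Q$ from the distribution $(y_{Q,C})_C$. For a leaf we put $C_Q=\emptyset$.

Fix a part $P$, and let $Q_1,\dots,Q_n$ be the parts on the other side. We call $B_j=C_{Q_j}\cap\delta(P)$ the *offer* of $Q_j$. The offers are independent of each other and of whether $P$ is a leaf. Each offer is a matching, and hyperedges from different offers can meet only in $P$. A hyperedge $e\in\delta(P)\cap\delta(Q_j)$ lies in $B_j$ with probability $px_e$.

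An offer is *heavy* if it contains a hyperedge $e$ with $|e\cap P|>D$, and *light* otherwise. Let $\eta_j$ be the probability that $B_j$ is heavy. Since empty offers are light, $\eta_j\le p$. Moreover,

$$\sum_j\eta_j\le\frac pD\sum_{e\in\delta(P)}|e\cap P|\,x_e=\frac pD\sum_{v\in P}x(\delta(v))\le\frac{p\,d\,s^2}{D^2}\le s.\tag{3}$$

Put $\sigma_j=1-p\sum_{i<j}\eta_i$. By (3) we have $\sigma_j\ge1-ps=p$. For every $j$, toss an independent coin that shows heads with probability $p/\sigma_j$. Call $j$ a *candidate* if $B_j$ is heavy and its coin shows heads. The offer of the first candidate is *accepted* and denoted by $A$. If there is no candidate, let $A=\emptyset$.

Since $\sigma_j(1-\eta_jp/\sigma_j)=\sigma_{j+1}$, induction shows that $\sigma_j$ is the probability that there is no candidate before $j$. Consequently, for every possible heavy value $B$ of $B_j$,

$$\Pr[B_j\text{ is accepted}\mid B_j=B]=p.\tag{4}$$

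Let $U$ be the union of the light offers. For $e\in U$, let $b_e$ be the number of other hyperedges of $U$ that meet $e$. For $e\in\delta(P)$ define

$$\phi_{P,e}=\begin{cases}1,&\text{if }e\in A,\\ 1/(1+b_e),&\text{if }e\in U\text{ and }e\text{ meets no hyperedge of }A,\\ 0,&\text{otherwise.}\end{cases}$$

We construct a matching $M_P\subseteq A\cup U$ with

$$w(M_P)\ge\sum_{e\in\delta(P)}w_e\phi_{P,e}.\tag{5}$$

Start with $M_P=A$ and list the hyperedges $e\in U$ with $\phi_{P,e}>0$. Repeatedly add to $M_P$ a listed hyperedge $e$ that maximizes $w_e\phi_{P,e}$, and remove from the list $e$ and all hyperedges meeting it. Such a step gains $w_e$. It removes at most $1+b_e$ terms of the sum in (5), each of value at most $w_e/(1+b_e)$. This proves (5).

Next we show that

$$\mathbb E[\phi_{P,e}]\ge p^2x_e\qquad\text{for all }e\in\delta(P).\tag{6}$$

Let $Q_j$ be the other part met by $e$, and let $B$ be a possible value of $B_j$ that contains $e$. It suffices to prove $\mathbb E[\phi_{P,e}\mid B_j=B]\ge p$.

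1\. Case: $B$ is heavy. Then the claim follows from (4).

2\. Case: $B$ is light, so that $|e\cap P|\le D$. Among the hyperedges that meet $e$ and belong to offers $B_i$ with $i\ne j$, let $(1-p)\alpha$ be the expected number in heavy offers and $(1-p)\beta$ the expected number in light offers. Then

$$\alpha+\beta\le\frac p{1-p}\sum_{v\in e\cap P}x(\delta(v))\le\frac1s\cdot D\cdot\frac{s^2}D=s.\tag{7}$$

Let $F$ be the event that some offer $B_i$ with $i\ne j$ is accepted and contains a hyperedge meeting $e$. By (4), $\Pr[F]\le p(1-p)\alpha$. The event $F$ depends on $B_j$ only through whether $B_j$ is heavy, and $B_j$ is light with probability at least $1-p$. Hence

$$\Pr[F\mid B_j=B]=\Pr[F\mid B_j\text{ is light}]\le p\alpha .$$

In addition to $B_j=B$, condition on the coins, on which offers are heavy, and on the contents of the heavy offers. This information determines whether $F$ occurs. Each light offer $B_i$ with $i\ne j$ now has its original distribution conditioned on being light, which is an event of probability at least $1-p$. No other hyperedge of $B$ meets $e$. So the conditional expectation of $b_e$ is at most $\beta$.

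If $F$ does not occur, Jensen's inequality shows that the conditional expectation of $\phi_{P,e}$ is at least $1/(1+\beta)$. Therefore

$$\mathbb E[\phi_{P,e}\mid B_j=B]\ge\frac{1-p\alpha}{1+\beta}\ge p,$$

where the last step uses $p(1+\alpha+\beta)\le p(1+s)=1$ from (7). This proves (6).

Carry out this construction at every part, and let $M$ be the union of the sets $M_P$ over all leaves $P$. Every hyperedge of $M$ joins a leaf to a center, so the union is disjoint. The hyperedges of $M$ that meet a part $Q$ all belong to $C_Q$ if $Q$ is a center, and all belong to $M_Q$ if $Q$ is a leaf. Thus $M$ is a matching. By (5),

$$w(M)\ge\Phi:=\sum_{P\text{ leaf}}\ \sum_{e\in\delta(P)}w_e\phi_{P,e}.$$

Every hyperedge meets two parts, and $\phi_{P,e}$ is independent of whether $P$ is a leaf. So (6) gives

$$\mathbb E[\Phi]\ge2(1-p)p^2\,w^\top x=\frac{2s}{(s+1)^3}\,w^\top x .$$

It remains to remove the randomness. The quantity $\Phi$ is a function of polynomially many independent random variables, namely the coins and the states of the parts. Each has polynomially many values. After some of them have been fixed, we can compute $\mathbb E[\phi_{P,e}]$ by going through $j=1,\dots,n$ and updating the joint distribution of the following data:

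- whether an offer has been accepted, whether it contains $e$, and whether it contains a hyperedge meeting $e$;
- whether $e$ has appeared in a light offer;
- the number of other hyperedges in light offers that meet $e$.

These data have $O(|E|)$ possible values. Hence the conditional expectations of $\Phi$ can be computed in polynomial time. We fix the random variables one at a time without decreasing the conditional expectation, and then construct $M$ as above. □

The bound for the configuration LP is a special case.

**Theorem 2.** *For partitioned hypergraphs with part size at most $d$, the integrality gap of (2) is at most*

$$\frac{(d^{1/4}+1)^3}{2d^{1/4}}\le\frac12\sqrt d+\frac32d^{1/4}+2 .$$

*Proof.* Apply Lemma 1 with $D=\sqrt d$ and $s=d^{1/4}$. The required inequality $x(\delta(v))\le1$ holds for every solution of (2). □

The standard relaxation does not satisfy such a bound. Doubling a projective plane of order $q$ by the construction in [2] gives part size $d=q^2+q+1$, and (1) has integrality gap $d/(q+1)>\sqrt d-1$ on this instance.

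## 4 Approximation Algorithm

Hajiaghayi and Mittal [5] and Hu, Ma, Wu, Zhang, and Chen [6] obtain the ratio $(\frac14+o(1))k$ for hypergraphs whose hyperedges have at most $k$ vertices. Our hyperedges can have $2d$ vertices, so a direct application gives only about $d/2$.

Program (2) has polynomial size for fixed $d$, but not in general. For an algorithm whose exponent does not depend on $d$, we scale an optimal matching down until configurations with a bounded number of large hyperedges suffice. The same device is used in [6] for the neighborhoods in a conflict graph.

**Theorem 3.** *Let $s\ge1$ be a fixed integer. There is a deterministic polynomial time algorithm that, given an integer $d\ge s^4$ and a partitioned hypergraph with part size at most $d$ and rational weights, approximates the maximum weight matching within the ratio*

$$\frac12\Big(1+\frac1s\Big)^3\big\lceil\sqrt d\,\big\rceil .$$

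*The degree of the polynomial is $O(s^4)$ and does not depend on $d$.*

*Proof.* Put $D=\lceil\sqrt d\,\rceil$, $\theta=s^2/D\le1$, and $r=2s^4$. Call a hyperedge $e$ *small* if $|e|\le1/\theta$, and *large* otherwise. We maximize $w^\top x$ over all $x\ge0$ with the following properties:

- $x(\delta(v))\le\theta$ for every vertex $v$.
- For every part $P$, there is a distribution on the configurations at $P$ that consist of at most $r$ hyperedges, all of them large, such that every large $e\in\delta(P)$ occurs with probability $x_e$.

This is a linear program with at most $(|E|+1)^r$ additional variables per part.

Let $M^*$ be a maximum weight matching with incidence vector $\chi$. We claim that $\theta\chi$ is feasible. The first property is clear. Suppose that $M^*$ has $t$ large hyperedges at a part $P$. Each of them has more than $1/(2\theta)$ vertices in $P$, so $t\le2\theta d$ and $\theta t\le2\theta^2d\le r$. Thus $(\theta,\dots,\theta)$ lies in the integral polytope $\{z\in[0,1]^t:\sum_iz_i\le r\}$, which gives the second property. An optimal solution $x$ therefore satisfies $w^\top x\ge\theta\,w(M^*)$.

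We extend $x$ to a solution of (2). At each part $P$, start with the distribution provided by the linear program and insert the small hyperedges of $\delta(P)$ one at a time. When a small hyperedge $e$ is considered, every other hyperedge $f$ occurs with probability at most $x_f$. So the probability that the configuration contains a hyperedge meeting $e$ is at most

$$\sum_{v\in e}\big(x(\delta(v))-x_e\big)\le|e|\,\theta-|e|\,x_e\le1-x_e .$$

We can therefore add $e$ to configurations of total probability exactly $x_e$. This requires splitting the probability of at most one configuration, so the support and the encoding length remain polynomial.

Lemma 1 now yields a matching $M$ with

$$w(M)\ge\frac{2s}{(s+1)^3}\cdot\frac{s^2}{D}\,w(M^*),$$

which is the stated ratio. □

Choosing $s$ of order $1/\varepsilon$ gives the ratio $(\frac12+\varepsilon)\sqrt d$ for all sufficiently large $d$. If $d$ is fixed, we may take $s=\lfloor d^{1/4}\rfloor$ and obtain $\frac12\sqrt d+O(d^{1/4})$.

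## 5 Lower Bounds

Lee, Svensson, and Thiery [8] encode the labels of a variable by the parallel classes of an affine plane. Hajiaghayi and Mittal [5, Lemma 10.7] show that suitable families of linear maps accommodate many more labels at almost the same cost. They combine this with the 2-CSP hardness of Minzer and Zheng [9] and with random sparsification in the style of Lee and Manurangsi [7]. This proves that the constant $\frac14$ for $k$-dimensional matching is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$; see also [6].

We follow their route. The point for partitioned hypergraphs is that the gadget of a variable in $m$ constraints needs only $(1+o(1))m^2$ vertices and can serve as a part. We begin with a version of the gadget of [5]. We do not claim it as new, and we prove it in order to have the vertex count explicitly.

**Lemma 4.** *Let $n\ge2$, let $q$ be a prime, and put*

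$$m=q^{2n},\qquad t=\Big\lceil\frac{(n^2+2n)\,m\ln q}{q-1}\Big\rceil,\qquad k=m-1+2t .$$

*There is a set $X$ of size $km$ with $q^{n^2}$ partitions $\{T(a,1),\dots,T(a,m)\}$ into blocks of size $k$ such that $T(a,i)\cap T(b,j)\ne\emptyset$ for all $a\ne b$ and all $i,j\in[m]$.*

*Proof.* Let $G=\mathbb F_q^n\times\mathbb F_q^n$, which we identify with $[m]$. We construct linear maps $f_1,\dots,f_k:\mathbb F_q^{n\times n}\to G$ such that

$$\{f_1(Z),\dots,f_k(Z)\}=G\qquad\text{for every matrix }Z\ne0.\tag{8}$$

Given these maps, put $X=[k]\times G$ and $T(a,i)=\{(\ell,f_\ell(a)+i):\ell\in[k]\}$ for $a\in\mathbb F_q^{n\times n}$ and $i\in G$. For fixed $a$ these sets partition $X$. For $a\ne b$, property (8) gives an index $\ell$ with $f_\ell(a-b)=j-i$, so $T(a,i)$ meets $T(b,j)$.

Let $S$ be a uniformly random alternating $n\times n$ matrix, that is, $S^\top=-S$ with zero diagonal. For $z\ne0$, the vector $Sz$ is uniformly distributed on the hyperplane $z^\perp$. Indeed, the image of the linear map $S\mapsto Sz$ lies in $z^\perp$ and contains the vectors $z_j\mathbf e_i-z_i\mathbf e_j$, which span $z^\perp$.

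Independently of $S$ and of each other, choose uniformly a vector $u\in\mathbb F_q^n$ and linear maps $\lambda:\mathbb F_q^{n\times n}\to\mathbb F_q$ and $\Lambda:\mathbb F_q^{n\times n}\to\mathbb F_q^n$. Consider a matrix $Z\ne0$ and a target $(g,h)\in G$.

1\. Case: $g^\top Zh\ne0$. Fix a generator $(g_0,h_0)$ of every one-dimensional subspace of $G$, and take the maps

$$Z\mapsto c\,(g_0^\top Zh_0)\,(g_0,h_0),\qquad c\in\mathbb F_q\setminus\{0\}.$$

These are $m-1$ maps in total, and one of them sends $Z$ to $(g,h)$.

2\. Case: $g^\top Z=0$. Consider the random map $Z\mapsto(SZu,\Lambda(Z))$. We have $Zu\ne0$ with probability at least $1-1/q$, and always $g\in(Zu)^\perp$. So the map sends $Z$ to $(g,h)$ with probability at least

$$(1-1/q)\cdot q^{1-n}\cdot q^{-n}=(q-1)/m .$$

3\. Case: $g^\top Z\ne0$ and $g^\top Zh=0$. Consider the random map $Z\mapsto(\lambda(Z)u,SZ^\top u)$. With probability $(q-1)q^{-n}$ the vector $u$ is a nonzero multiple of $g$. Then $Z^\top u\ne0$ and $h\in(Z^\top u)^\perp$. So the map sends $Z$ to $(g,h)$ with probability at least

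$$(q-1)q^{-n}\cdot q^{-1}\cdot q^{1-n}=(q-1)/m .$$

Take the $m-1$ maps of the first case and $t$ independent samples of each of the two random maps. A given pair $(Z,(g,h))$ is missed with probability at most $\exp(-t(q-1)/m)\le q^{-n^2-2n}$. There are fewer than $q^{n^2+2n}$ such pairs, so some choice satisfies (8). □

The next lemma turns a 2-CSP into a partitioned hypergraph. It serves for both lower bounds.

**Lemma 5.** *Let $L\ge4$ be an integer and $\kappa=2(L+2)/(L-3)$. For every sufficiently large fixed $d$, there are an integer $m\ge(1-1/L)\sqrt d$, a power of two $R\ge m^L$, and a randomized polynomial time construction with the following properties. It maps a bipartite 2-CSP $\Psi$ with $N\ge1$ constraints and at most $R$ labels to a uniform partitioned hypergraph $H$ with part size at most $d$, and*

*(a) $\nu(H)\ge mN\operatorname{val}(\Psi)$ always holds;*

*(b) if $\operatorname{val}(\Psi)\le R^{-1+1/L}$, then $\nu(H)\le\kappa N$ with probability at least $2/3$.*

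*Proof.* Apply Lemma 4 with $n=2L+2$ and the largest prime $q$ for which $km\le d$. As $q\to\infty$, both $k/m$ and the ratio of consecutive primes tend to one. Hence $m=(1-o(1))\sqrt d$, and we may assume $m\ge8$. Let $R$ be the power of two with $m^L\le R<2m^L$. Since $q^{n^2}=m^{L+1}\ge R$, we can assign a different partition of $X$ to every label.

A variable $u$ that occurs in $t_u\ge1$ constraints receives $t_u$ parts, each a copy of $X$. The parts of left variables form $V$, and those of right variables form $W$. So each side has $N$ parts. We write $T_P(a,i)$ for the copy of $T(a,i)$ in the part $P$. A *port* of $u$ is a pair $(P,i)$, where $P$ is a part of $u$ and $i\in[m]$.

Make $m$ copies of every constraint. Independently for every variable $u$, choose a uniformly random bijection between the $mt_u$ constraint copies containing $u$ and the ports of $u$. For every constraint copy with ports $(P,i)$ and $(Q,j)$, and for every pair $(a,b)$ that it allows, create the hyperedge

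$$T_P(a,i)\cup T_Q(b,j).$$

This defines a $2k$-uniform partitioned hypergraph $H$ with part size at most $d$.

The number $\nu(H)$ equals the largest number of constraint copies satisfied by a labeling of the $2N$ parts. Indeed, the copies satisfied by a labeling give disjoint hyperedges, because within a part they use the same label and different ports. Conversely, by Lemma 4 the hyperedges of a matching use at most one label in each part. They therefore agree with one labeling and come from different constraint copies.

Giving all parts of a variable its label from an optimal labeling of $\Psi$ proves (a).

For (b), fix a labeling of the parts. Consider the auxiliary experiment in which every constraint copy chooses a part for each of its two variables uniformly and independently. Conditioned on every part being chosen exactly $m$ times, these choices have the same distribution as in our construction. By the estimates $(j/\mathrm e)^j\le j!\le\mathrm e\sqrt j\,(j/\mathrm e)^j$, this condition has probability

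$$\prod_u\frac{(mt_u)!}{(m!)^{t_u}\,t_u^{mt_u}}\ge(\mathrm e\sqrt m)^{-2N}\ge m^{-2N}.\tag{9}$$

In the auxiliary experiment, the number $Y$ of satisfied copies is a sum of independent indicator variables. Let $\mu=\mathbb E[Y]$. Then $\mu/m$ is the expected number of constraints of $\Psi$ that are satisfied when every variable takes the label of a random one of its parts. Thus $\mu\le mN\operatorname{val}(\Psi)$.

Put $j=\lceil\kappa N\rceil\ge2N$. Using $m\le R^{1/L}$, we get $\mathrm e\mu/j\le m^2R^{-1+1/L}\le R^{-1+3/L}$. Hence

$$\Pr[Y\ge\kappa N]\le\frac{\mu^j}{j!}\le\Big(\frac{\mathrm e\mu}{j}\Big)^j\le R^{-(1-3/L)\kappa N}=R^{-2N-4N/L}.$$

We divide by the probability in (9) and sum over the at most $R^{2N}$ labelings. This gives

$$\Pr[\nu(H)\ge\kappa N]\le m^{2N}R^{-4N/L}\le m^{-2N}\le\tfrac13 .$$

□

We can now show that the leading constant in Theorem 2 is exact.

**Theorem 6.** *For every $\varepsilon>0$ and every sufficiently large $d$, there is a uniform partitioned hypergraph with part size at most $d$ on which (2), with unit weights, has integrality gap at least $(\frac12-\varepsilon)\sqrt d$.*

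*Proof.* Choose $L$ with $(1-1/L)/\kappa\ge\frac12-\varepsilon$, and take $m$ and $R$ from Lemma 5.

Let $\Psi$ have $\ell$ variables on each side and the label set $\mathbb Z/R\mathbb Z$. For every left variable $u$ and right variable $v$, introduce one constraint, which allows the pairs $(a,b)$ with $a-b=c_{uv}$. Choose the numbers $c_{uv}$ uniformly and independently. By Hoeffding's inequality,

$$\Pr[\operatorname{val}(\Psi)>2/R]\le R^{2\ell}\exp(-2\ell^2/R^2),$$

which is less than one for large $\ell$. So we can fix $\Psi$ with $N=\ell^2$ constraints and $\operatorname{val}(\Psi)\le2/R\le R^{-1+1/L}$. Let $H$ be an outcome of the construction in Lemma 5 with $\nu(H)\le\kappa N$.

For a part $P$ and a label $a$, let $C_{P,a}$ be the set of hyperedges that use the label $a$ in $P$. Every constraint is a bijection between labels, so $C_{P,a}$ contains exactly one hyperedge for each port $(P,i)$. These hyperedges are disjoint inside $P$. If two of them have the same second part $Q$, they come from copies of the same constraint. They then use the same label at different ports of $Q$, so they are disjoint there as well. Thus $C_{P,a}$ is a configuration.

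At every part $P$, give each $C_{P,a}$ probability $1/R$. This is a solution of (2) with $x_e=1/R$ for all $mNR$ hyperedges. Its value is $mN$, so the integrality gap is at least $m/\kappa\ge(\frac12-\varepsilon)\sqrt d$. □

In this example every block $T_P(a,i)$ is the intersection of $P$ with a hyperedge. Hence no part can be subdivided, and the theorem also holds under the convention of [2] that the partition is the finest possible.

For the hardness result we use the following theorem of Minzer and Zheng [9, Theorem 1.3]. For every $\gamma>0$ and every sufficiently large power of two $R$, it is NP-hard to distinguish bipartite 2-CSPs with at most $R$ labels and value at least $1-\gamma$ from those with value at most $R^{-1+\gamma}$.

**Theorem 7.** *Let $0<\varepsilon<\frac12$, and let $d$ be fixed and sufficiently large in terms of $\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm approximates the maximum matching in partitioned hypergraphs with part size at most $d$ within the ratio $(\frac12-\varepsilon)\sqrt d$. This holds for uniform hypergraphs with unit weights, and for randomized algorithms with success probability at least $2/3$.*

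*Proof.* Choose $L$ with $(1-1/L)^2/\kappa>\frac12-\varepsilon$, and take $m$ and $R$ from Lemma 5. Since $R\to\infty$ as $d\to\infty$, the theorem of Minzer and Zheng applies with $\gamma=1/L$. Given one of their instances with $N$ constraints, construct $H$ and run the supposed algorithm on it.

If $\operatorname{val}(\Psi)\ge1-1/L$, then Lemma 5(a) gives $\nu(H)\ge(1-1/L)^2\sqrt d\,N$. So with probability at least $2/3$ the algorithm returns more than $\kappa N$ hyperedges. If $\operatorname{val}(\Psi)\le R^{-1+1/L}$, then by Lemma 5(b), with probability at least $2/3$ no such matching exists. This solves an NP-hard problem in randomized polynomial time with bounded error. □

These results are asymptotic in $d$. They do not determine the lower order terms or the best ratio for any particular $d\ge2$.
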